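# Matrix Scaling, Entropy Minimization, and the Cost of Removing Truncation

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Truncated matrix scaling, introduced by M. H. Schneider, is matrix scaling with bounds on the entries. We ask how accurately it can be simulated by an entropy minimization problem of any size that has only equality constraints, and whose weights are monomials in the matrix entries. The answer depends on a circuit parameter $\kappa$, the *gain*, which is at most $1$ when the constraints are totally unimodular and each entry is used once. There are two main results, valid for $\kappa\ge1$. First, for simulations that are extended formulations, and for finite positive bounds, we find the optimal worst-case multiplicative backward error exactly. At gain $1$ it is the golden ratio. Second, for simulations whose output is any nonnegative affine function, we exhibit matrices of order $n+1$ on which the optimal error factor in one entry is $\exp\Theta\big(n/(\kappa\ln 2\kappa)\big)$.

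## 1. INTRODUCTION

For $0\le l\le u\le\infty$, define the *truncation function*

$$T_{l,u}(t)=\min\{u,\max\{l,t\}\}.$$

A square matrix is *balanced* if each row sum equals the corresponding column sum. Given a nonnegative square matrix $A$ and matrices of bounds $L\le U$, the truncated scaling problem of Schneider [17] is:

*Find positive numbers $d_i$ for which the matrix $x_{ij}=T_{l_{ij},u_{ij}}(d_ia_{ij}/d_j)$ is balanced.*

Schneider showed that this problem contains similarity scaling and equivalence scaling, and he determined when it is solvable. He also compared it with the scaling problems of Bapat and Raghavan [1], Franklin and Lorenz [9], and Rothblum [14]. These minimize entropy over a set $\{z\ge0\mid Mz=b\}$, with $M$ arbitrary, and we call them *untruncated*.

Can Schneider's reduction be reversed? For feasibility, and for linear costs, bounds add nothing: a shift and a slack variable remove them and preserve the network structure [8]. For entropy this device changes the solution. One might still hope that a larger construction would reproduce the solution, at least approximately. We determine how far this is possible.

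The obstruction does not depend on the size of the construction. It depends on its *gain*, defined in Section 2 through the circuits of $M$. Every similarity or equivalence scaling problem in which each entry of $A$ multiplies a single weight has gain at most $1$. For $\kappa\ge1$, define $\gamma_\kappa>1$ by

$$\gamma_\kappa-\frac1{\gamma_\kappa}=\sup_{\rho>1}\frac{\rho-1}{\rho^{(\kappa+1)/2}}=\frac{2(\kappa-1)^{(\kappa-1)/2}}{(\kappa+1)^{(\kappa+1)/2}},\tag{1}$$

where $0^0=1$. Thus $\gamma_1=(1+\sqrt5)/2$, and $\ln\gamma_\kappa\sim1/(\mathrm e\kappa)$ as $\kappa\to\infty$. Table 1 lists our results. Each line consists of a lower bound for simulations of every size and a matching construction.

TABLE 1. OPTIMAL ERROR FACTORS

| Simulation | Problems simulated | Error | Infimum |
|---|---|---|---|
| Lift, gain $\le1$ | All solvable problems | Worst-case backward error | $(1+\sqrt5)/2$ |
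| Lift, gain $\le\kappa$ | Solvable problems with finite positive bounds | Worst-case backward error | $\gamma_\kappa$ |
| Nonnegative, gain $\le\kappa$ | The family of Section 5.2, with $\eta$ small | Error in one entry | $\exp\Theta\big(n/(\kappa\ln2\kappa)\big)$ |

Section 2 defines these terms. Section 3 shows that the solution of an untruncated problem continues to complex weights, in a region determined by the gain. Section 4 uses this to find how well a single truncation can be approximated. Section 5 proves the main results, Theorems 7 and 8. Section 6 discusses earlier work.

## 2. SIMULATIONS OF TRUNCATED SCALING

### 2.1. Problem Statement

As in [17], we regard the positive entries of $A$ as weights $a_e$ on the edges $e\in E$ of a directed graph, possibly with loops. Balanced matrices are then circulations. We fix the graph and the bounds, with $l_e<\infty$ and $u_e>0$, and treat the positive vector $a$ as the input. By [17, Theorem 14], the problem is solvable exactly when there is a strictly positive circulation between $l$ and $u$. The solution $x(a)$ is then unique.

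Let $M$ be a real matrix with $N$ columns, let $S=\ker M$, and suppose that $Mz=b$ has a strictly positive solution. For positive weights $w$, the function $\sum_jz_j[\ln(z_j/w_j)-1]$ has a unique minimizer on $\{z\ge0\mid Mz=b\}$. It is the unique vector satisfying

$$z>0,\qquad Mz=b,\qquad \ln z-\ln w\in S^\perp;\tag{2}$$

see [1, 9, 14]. Functions of vectors are taken coordinatewise.

A *simulation* consists of such a triple $(M,b,w)$, a vector $v^e\in\mathbb R^N$ for each input $a_e$, and affine *output* functions of $z$. These data may depend arbitrarily on the graph and the bounds, but not on the input. On input $a$, we solve (2) with the weights

$$w_j\prod_e a_e^{\,v^e_j}$$

and evaluate the outputs. We consider two kinds of simulation.

(i) A *lift* has the outputs $\hat x_e=x_e^0+\langle v^e,z\rangle$, with constants $x^0_e$.

(ii) A *nonnegative simulation* has any outputs that are nonnegative on $\{z\ge0\mid Mz=b\}$.

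Lifts are the extended formulations of this setting. The input enters Schneider's objective through the linear cost $-\sum_ex_e\ln a_e$, and a lift pulls this cost back along the projection $z\mapsto\hat x$.

We say that $\hat x$ is *within a factor* $\gamma$ of $x$ if $x/\gamma\le\hat x\le\gamma x$. A lift has *backward error at most* $\gamma$ if, for every $a>0$, its output solves the truncated problem for some data $(a',l',u')$ within a factor $\gamma$ of $(a,l,u)$.

### 2.2. Circuits and Gain

A *circuit* is a nonzero vector of $S$ with minimal support. Every $y\in S$ is a sum of circuits $c$ that *conform* to $y$, meaning that $c_jy_j>0$ whenever $c_j\ne0$; see [6, Lemma 2.1]. Put

$$\kappa(v)=\max_{c\text{ a circuit}}\ \frac{|\langle c,v\rangle|}{\min\{|c_j|:c_j\neq0\}},$$

with $\kappa(v)=0$ if $S=\{0\}$. The *gain* of a simulation is $\max_e\kappa(v^e)$.

### 2.3. Examples

If each $v^e$ is a coordinate vector, the gain is at most the circuit imbalance of $M$, which is the largest ratio $|c_i/c_j|$ of nonzero entries of a circuit [6]. In particular, it is at most $1$ for totally unimodular $M$. If $M$ is totally unimodular and each input multiplies at most $k$ weights, the gain is at most $k$.

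Some restriction on the outputs is necessary. With $M=0$, a simulation of gain $1$ can produce any finite set of monomials with exponents in $[-1,1]$. Signed combinations of these approximate every continuous function on a compact set of positive inputs.

## 3. ENTROPY MINIMIZATION WITH COMPLEX WEIGHTS

Fix $(M,b,w)$, a real vector $v$, and a positive number $\kappa\ge\kappa(v)$. We study the weights $w_j\mathrm e^{\tau v_j}$ for complex $\tau$, beginning with an elementary inequality.

LEMMA 1. *Let $\alpha_j>0$ and $m_j\ge1$ satisfy $\sum_jm_j\alpha_j\le r<\pi$. Put*

$$q(\alpha)=\frac{\cos\alpha-\cos(r/2)}{\sin\alpha}.$$

*If $h_j\in\mathbb C$ and $\sum_jm_jh_j=0$, then $\sum_jm_jq(\alpha_j)|h_j|^2\ge0$.*

*Proof.* The claim is clear if there is only one index, or if all $\alpha_j\le r/2$. Otherwise suppose that $\alpha_1>r/2$, and put $\beta=r-\alpha_1$. Then $0<\sum_{j\ge2}m_j\alpha_j\le\beta<r/2$. The function

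$$\frac1{\alpha q(\alpha)}=\frac{\tan\alpha}{\alpha}\cdot\frac1{1-\cos(r/2)\sec\alpha}$$

is positive and increasing on $(0,r/2)$. Hence $\sum_{j\ge2}m_j/q(\alpha_j)\le1/q(\beta)$. By the Cauchy–Schwarz inequality,

$$\sum_{j\ge2}m_jq(\alpha_j)|h_j|^2\ge q(\beta)m_1^2|h_1|^2\ge q(\beta)m_1|h_1|^2 .$$

The result follows because

$$q(\beta)+q(\alpha_1)=\frac{\sin r\,\big[1-\cos\big((\alpha_1-\beta)/2\big)\big]}{\sin\alpha_1\sin\beta}\ge0.\qquad■$$

A subscript $\mathbb C$ denotes complexification. Call $(\tau,g)\in\mathbb C\times\mathbb C^N$ *admissible* if $\kappa|\operatorname{Im}\tau|<\pi$, all $|\operatorname{Im}g_j|<\pi$, and

$$M\mathrm e^g=b,\qquad g-\ln w-\tau v\in S^\perp_{\mathbb C}.\tag{3}$$

LEMMA 2. *Let $(\tau,g)$ be admissible, and put $z=\mathrm e^g$ and $r=\kappa|\operatorname{Im}\tau|$. Then*

(i) $|\operatorname{Im}g_j|\le r$ *for all $j$;*

(ii) $\operatorname{Im}\tau\cdot\langle v,\operatorname{Im}z\rangle\ge0$;

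(iii) $\operatorname{Re}\sum_jz_j|h_j|^2\ge\cos(r/2)\sum_j|z_j||h_j|^2$ *for all $h\in S_{\mathbb C}^\perp$.*

*Proof.* Put $\alpha=\operatorname{Im}g$ and $y=\operatorname{Im}z$. By (3), $y\in S$ and $\alpha-(\operatorname{Im}\tau)v\in S^\perp$. Also $y_j=|z_j|\sin\alpha_j$ has the sign of $\alpha_j$. Thus $\operatorname{Im}\tau\,\langle v,y\rangle=\langle\alpha,y\rangle\ge0$, which is (ii).

Write $y$ as a sum of conforming circuits. For each such circuit $c$,

$$\sum_j|c_j||\alpha_j|=\langle c,\alpha\rangle=\operatorname{Im}\tau\,\langle c,v\rangle\le r\min\{|c_j|:c_j\ne0\}.\tag{4}$$

Every $j$ with $\alpha_j\neq0$ lies in the support of one of these circuits. This proves (i).

In the difference between the two sides of (iii), the indices with $\alpha_j=0$ contribute nonnegative terms. The other indices contribute

$$\sum_{\alpha_j\ne0}|y_j|\,q(|\alpha_j|)|h_j|^2=\sum_c\ \sum_{c_j\ne0}|c_j|\,q(|\alpha_j|)|h_j|^2 .$$

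We have $\sum_jc_jh_j=0$ for every circuit. By (4), Lemma 1 applies to each inner sum, after we divide $c$ by its smallest nonzero modulus and absorb its signs into $h$. ■

THEOREM 3. *For real $\tau$, let $z(\tau)$ solve (2) with weights $w_j\mathrm e^{\tau v_j}$. Then $g(\tau)=\ln z(\tau)$ extends holomorphically to the strip $|\operatorname{Im}\tau|<\pi/\kappa$, and $(\tau,g(\tau))$ is admissible throughout the strip.*

*Proof.* We first solve (3) locally. Its linearization at an admissible pair is the map $h\mapsto M(z_jh_j)_j$ from $S^\perp_{\mathbb C}$ to the complex range of $M$. These spaces have equal dimension. If $h$ is in the kernel, then $\sum_jz_jh_j\bar h_j=0$, so $h=0$ by Lemma 2(iii). Hence, near each admissible pair, the admissible pairs form the graph of a holomorphic function of $\tau$.

Now continue the germ at $\tau=0$ along a polygonal path in the strip. Choose $r<\pi$ with $\kappa|\operatorname{Im}\tau|\le r$ on the path. As long as the continuation exists, Lemma 2(i) and continuity keep it admissible, with $|\operatorname{Im}g_j|\le r$. We show that $\operatorname{Re}g$ also stays bounded.

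Write $\|h\|^2=\sum_j|z_j||h_j|^2$ and $Z=\sum_j|z_j|$. Differentiating (3) gives $h:=g'-v\in S^\perp_{\mathbb C}$ and $(z_jg_j')_j\in S_{\mathbb C}$. Therefore

$$\sum_jz_j|h_j|^2=-\sum_jz_jv_j\bar h_j .$$

Lemma 2(iii) yields $\cos(r/2)\|h\|\le\|v\|$, and so

$$\sum_j|z_j'|\le Z^{1/2}\|g'\|\le\big(1+\sec(r/2)\big)\max_j|v_j|\cdot Z .$$

By Gronwall's inequality, $Z$ is bounded along the path.

Next put $p=\operatorname{Re}(g-\ln w-\tau v)\in S^\perp$. Since $z-z(0)\in S_{\mathbb C}$,

$$\sum_jz_j(0)p_j=\sum_jz_jp_j.$$

The right side is bounded, because $Z$ is bounded and $p_j=\ln|z_j|+O(1)$. Each $p_j$ is bounded above and $z(0)>0$, so each $p_j$ is bounded below as well.

Thus $g$ is bounded. At a first point where continuation failed, a subsequence of the pairs $(\tau,g)$ would converge to an admissible pair, and the local statement would continue $g$ through that point. So the germ continues along every path, and the monodromy theorem gives a function on the strip. For real $\tau$ this function is real by Lemma 2(i), and hence is the solution of (2). ■

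We use the following form of the Nevanlinna–Löwner representation [16, Theorem 6.2]. Suppose that a bounded function $f\ge0$ on $(0,\infty)$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$, with $\operatorname{Im}s\cdot\operatorname{Im}f(s)\ge0$. Then

$$f(s)=f(0+)+\int_{(0,\infty)}\frac{s}{s+\lambda}\,d\mu(\lambda)\tag{5}$$

for a finite nonnegative measure $\mu$.

COROLLARY 4. *Let $\hat x(t)$ be the output of a lift with one input $t$ and gain at most $\kappa$. If $\hat x$ is nonnegative and bounded, then $\hat x(t)=f(t^\kappa)$ with $f$ of the form (5).*

*Proof.* The map $s=\mathrm e^{\kappa\tau}$ takes the strip bijectively onto the slit plane. Apply Theorem 3 and Lemma 2(ii). ■

## 4. THE TRUNCATION FUNCTION

Throughout this section, $0<l<u<\infty$, $\rho=u/l$, and $\kappa\ge1$.

LEMMA 5. *If a lift of gain at most $\kappa$ has output within a factor $\gamma$ of $T_{l,u}(t)$ for all $t>0$, then*

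$$\gamma-1/\gamma\ge(\rho-1)\rho^{-(\kappa+1)/2}.$$

*Proof.* It suffices to treat $\gamma>1$. Take $f$ from Corollary 4. Since $l/\gamma\le f\le\gamma u$, adding atoms at $0$ and $\infty$ gives a probability measure $\bar\mu$ on $[0,\infty]$ with

$$p(s):=\frac{f(s)-l/\gamma}{\gamma u-l/\gamma}=\int\frac s{s+\lambda}\,d\bar\mu(\lambda).$$

Let $R=\rho^\kappa$ and $\Phi(p)=Rp/(1+(R-1)p)$. The function $\Phi$ is increasing and concave on $[0,1]$, and it multiplies the odds $p/(1-p)$ by $R$. Since $\Phi(s/(s+\lambda))=Rs/(Rs+\lambda)$, Jensen's inequality gives $p(u^\kappa)\le\Phi(p(l^\kappa))$.

The conditions $f(l^\kappa)\le\gamma l$ and $f(u^\kappa)\ge u/\gamma$ say that the odds at $l^\kappa$ are at most $o_1$ and the odds at $u^\kappa$ are at least $o_2$, where

$$o_1=\frac{l(\gamma-1/\gamma)}{\gamma(u-l)},\qquad o_2=\frac{u-l}{\gamma u(\gamma-1/\gamma)},\qquad\frac{o_2}{o_1}=\frac{(\rho-1)^2}{\rho(\gamma-1/\gamma)^2}.\tag{6}$$

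Hence $o_2/o_1\le\rho^\kappa$, as required. ■

The next lemma shows that the largest of these lower bounds suffices for every pair $l,u$.

LEMMA 6. *For every $\gamma>\gamma_\kappa$, there are finitely many positive numbers $\mu_k,\lambda_k$ such that*

$$F(t)=\frac l{\gamma_\kappa}+\sum_k\frac{\mu_kt^\kappa}{t^\kappa+\lambda_k}\tag{7}$$

*satisfies $F(\infty)=\gamma_\kappa u$ and is within a factor $\gamma$ of $T_{l,u}(t)$ for all $t>0$.*

*Proof.* By homogeneity, assume $lu=1$. Put

$$\varepsilon=\kappa\ln\gamma_\kappa,\qquad\sigma_1=\kappa\ln u,\qquad H=\sigma_1+\varepsilon.$$

Taking $\rho=\mathrm e^{2/\kappa}$ in the supremum (1) gives

$$\sinh(\varepsilon/\kappa)\ge\mathrm e^{-1}\sinh(1/\kappa)\ge\sinh\big(1/(\mathrm e\kappa)\big).$$

Consequently $2\varepsilon\ge2/\mathrm e>\ln2$.

For $1\le m\le\kappa$, put $\theta=H/m$ and define

$$f(s)=\left(\frac{\mathrm e^{-\theta}+s}{1+\mathrm e^{-\theta}s}\right)^{m/\kappa},\qquad G(\sigma)=\kappa\ln f(\mathrm e^\sigma).$$

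The fraction preserves the upper half-plane and $m/\kappa\le1$, so $f$ has the form (5). Its limits at $0$ and $\infty$ are $l/\gamma_\kappa$ and $\gamma_\kappa u$. The function $G$ is odd and increases to $H$. It is concave on $[0,\infty)$, since its derivative is

$$\phi(\sigma)=\frac{m\sinh\theta}{\cosh\theta+\cosh\sigma}.$$

We seek $m$ for which both of the following hold:

(a) $G(\sigma)\le\sigma+\varepsilon$ for all $\sigma\ge0$;

(b) $G(\sigma_1)\ge\sigma_1-\varepsilon$.

By concavity and monotonicity, these imply $|G(\sigma)-\min\{\sigma,\sigma_1\}|\le\varepsilon$ for $\sigma\ge0$. By oddness, $f(t^\kappa)$ is then within a factor $\gamma_\kappa$ of $T_{l,u}(t)$ for all $t$.

Condition (a) holds at $m=1$, because then $\phi<1$.

Condition (b) holds at $m=\kappa$. In that case the function $p$ in the proof of Lemma 5, with $\gamma=\gamma_\kappa$, has the form $s/(s+\lambda)$. Its odds at $u^\kappa$ and $l^\kappa$ therefore have ratio exactly $\rho^\kappa$. If (b) failed, then $f(u^\kappa)<u/\gamma_\kappa$ and, by oddness, $f(l^\kappa)>\gamma_\kappa l$. This would give $\rho^\kappa<o_2/o_1$, contrary to (1) and (6).

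We claim that every $m$ satisfies (a) or (b). Suppose that (a) fails. Let $\sigma_0>0$ maximize $G(\sigma)-\sigma$ on $[0,\infty)$, so that $\phi(\sigma_0)=1$. Put $\sigma_2=\sigma_0+H-G(\sigma_0)$. Then $\sigma_0<\sigma_2<\sigma_1$. Since $\int_{\sigma_0}^\infty\phi=\sigma_2-\sigma_0$,

$$H-G(\sigma_2)=\int_{\sigma_2}^\infty\phi=\int_{\sigma_0}^{\sigma_2}(1-\phi).\tag{8}$$

For $\sigma>\sigma_0$,

$$\frac d{d\sigma}\ln\frac{1-\phi}{\phi}=\frac{\sinh\sigma}{\cosh\sigma-\cosh\sigma_0}\ge1.$$

If $\phi(\sigma_2)\le\frac12$, it follows that $\phi(\sigma_2+x)\le1/(1+\mathrm e^x)$ for $x\ge0$. If $\phi(\sigma_2)>\frac12$, it follows that $1-\phi(\sigma_2-x)\le1/(1+\mathrm e^x)$ for $0\le x<\sigma_2-\sigma_0$. In either case (8) is at most $\int_0^\infty dx/(1+\mathrm e^x)=\ln2$. Hence $G(\sigma_1)\ge H-\ln2>\sigma_1-\varepsilon$, which proves the claim.

Conditions (a) and (b) thus define two nonempty closed sets that cover $[1,\kappa]$. These sets must meet. For a common value of $m$, replace the measure in (5) by a finitely supported measure of the same mass. The error can be made uniformly small, because $s/(s+\lambda)$ is bounded and is Lipschitz in $\ln\lambda$, uniformly in $s$. Since $f\ge l/\gamma_\kappa>0$, the relative error is uniformly small too. ■

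For $\kappa=1$ there is an explicit choice:

$$F(t)=\frac{t+l/\gamma_1}{1+t/(\gamma_1u)}.\tag{9}$$

The identity $1+1/\gamma_1=\gamma_1$ gives $F(t)\le\gamma_1t$ for $t\ge l$, and $F(t)\ge t/\gamma_1$ for $t\le u$. Moreover, $F$ increases from $l/\gamma_1$ to $\gamma_1u$. So $F$ is within a factor $\gamma_1$ of $T_{l,u}$, and this remains true if $l=0$ or $u=\infty$. For finite $u$, (9) has the form (7) with one term.

## 5. ERRORS IN TRUNCATED SCALING

### 5.1. The Backward Error

THEOREM 7. *Let $\kappa\ge1$.*

(i) *Every solvable truncated scaling problem has a lift of gain at most $1$ and backward error at most $(1+\sqrt5)/2$, with at most two variables per edge.*

(ii) *If $\gamma>\gamma_\kappa$, every solvable problem with $0<l_e\le u_e<\infty$ on all edges has a lift of gain at most $\kappa$ and backward error at most $\gamma$.*

(iii) *If $1\le\gamma<\gamma_\kappa$, some solvable problem with finite positive bounds has no lift, of any size, with gain at most $\kappa$ and backward error at most $\gamma$.*

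*Proof.* (ii): On an edge with $l_e=u_e$, let $\hat x_e$ and $F_e$ be this constant. On every other edge, take $F_e$ from Lemma 6. Introduce variables $z_{ek}$ and $z'_{ek}$ with weights $a_e^\kappa$ and $\lambda_{ek}$, and set

$$z_{ek}+z'_{ek}=\mu_{ek}/\kappa,\qquad\hat x_e=l_e/\gamma_\kappa+\kappa\sum_kz_{ek}.$$

Require in addition that $\hat x$ be a circulation. These constraints have a strictly positive solution, because a positive feasible circulation lies strictly between $F_e(0)$ and $F_e(\infty)$ on every nonconstant edge. We have therefore defined a lift.

Its circuits correspond to the simple undirected cycles of the graph in which each nonconstant edge is replaced by parallel copies indexed by $k$. They can be normalized to have entries $0,\pm1$. Such a cycle either uses at most one copy of $e$, or consists of two copies with opposite signs. Hence the gain is at most $\kappa$.

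By (2), there are positive numbers $d_i$ such that $z_{ek}/z'_{ek}=t_e^\kappa/\lambda_{ek}$, where $t_e=d_ia_e/d_j$ for $e=(i,j)$. Thus

$$\hat x_e=F_e(t_e)=\xi_eT_{l_e,u_e}(t_e)=T_{\xi_el_e,\,\xi_eu_e}(\xi_et_e)$$

for some $\xi_e\in[1/\gamma,\gamma]$. So $\hat x$ solves the problem with data $(\xi_ea_e,\xi_el_e,\xi_eu_e)$.

(i): Use the same construction with (9). If $u_e=\infty$, use a single variable $z_e$ of weight $a_e$, with no slack variable, and put $\hat x_e=l_e/\gamma_1+z_e$.

(iii): Choose $l,u$ so that the inequality of Lemma 5 fails. For the $1\times1$ matrix $(t)$, the solution is $T_{l,u}(t)$. Changing $t,l,u$ by factors of at most $\gamma$ changes this value by a factor of at most $\gamma$. A lift with backward error at most $\gamma$ would therefore contradict Lemma 5. ■

The example in (iii) uses a diagonal entry. For the error in the solution itself, the same lower bound holds with zero diagonal. Take a $3\times3$ matrix whose positive entries are $a_{12}=t$ and $a_{13}=a_{31}=a_{23}=a_{32}=W$, with bounds $l,u$ on the entry $(1,2)$ only. Balance gives

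$$W(d_2/d_3-d_3/d_2)=W(d_3/d_1-d_1/d_3)=x_{12}\le u.$$

Hence $1\le d_2/d_1\le(1+u/W)^2$, and $x_{12}$ is within a factor $(1+u/W)^2$ of $T_{l,u}(t)$. Now take $W$ large and apply Lemma 5.

### 5.2. The Error in the Solution

We now allow any nonnegative output, and show that the errors caused by different bounds must accumulate.

Let $n\ge2$ and $0<\eta\le1/8$. On the vertices $0,1,\dots,n$, take the positive entries

$$a_{i-1,i}=a_i,\qquad a_{i,i-1}=1\quad(1\le i\le n),\qquad a_{n,0}=\eta .$$

The only bounds are $x_{i-1,i}\le1$. The inputs $a_1,\dots,a_n$ range over $[\frac12,2]$. The graph is strongly connected, so a small positive circulation is feasible and the problem is solvable.

Let $\Gamma(n,\kappa,\eta)$ be the infimum of those $\gamma$ for which some nonnegative simulation of gain at most $\kappa$ has an output within a factor $\gamma$ of $x_{n,0}$ on all these inputs.

THEOREM 8. *There are absolute constants $c,C>0$ such that, for all $n\ge2$, $\kappa\ge1$, and $0<\eta\le1/8$,*

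$$\frac{cn}{\kappa\ln2\kappa}-2n\eta\ \le\ \ln\Gamma(n,\kappa,\eta)\ \le\ \frac{Cn}{\kappa\ln2\kappa}+2n\eta .$$

*Proof.* Put $r_i=d_i/d_{i-1}$ and $\bar r(a)=\min\{1,\sqrt a\}$. Then $x_{n,0}=\eta\prod_ir_i$, and balance across the cut between $i-1$ and $i$ gives

$$\min\{1,a_i/r_i\}=r_i+x_{n,0}.$$

Hence $r_i\le\bar r(a_i)$ and $x_{n,0}\le\eta$. The left side is then at least $\bar r(a_i)$, so $r_i\ge\bar r(a_i)-\eta>\frac12$. It follows that

$$|\ln x_{n,0}-\ln P(a)|\le2n\eta,\qquad\text{where}\quad P(a)=\eta\prod_i\bar r(a_i).$$

It remains to prove both bounds for the function $P$, without the terms $2n\eta$.

*The lower bound.* By the affine form of Farkas's lemma, the output agrees on $\{Mz=b\}$ with $q_0+\sum_jq_jz_j$, where all coefficients are nonnegative. They are not all zero. Let $Q(\tau)$ be the logarithm of the output at $a_i=\mathrm e^{\tau_i}$.

Fix real values for all variables except $\tau_i$. By Theorem 3 and Lemma 2(i), every $z_j$ has positive real part on the disc $|\tau_i|<\pi/(2\kappa)$. Thus $Q$ is holomorphic on this disc, real on its real diameter, and satisfies $|\operatorname{Im}Q|<\pi/2$. For $k\ge1$ and $R<\pi/(2\kappa)$, its Taylor coefficients obey

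$$|Q_k|R^k=\frac1\pi\left|\int_0^{2\pi}\operatorname{Im}Q(R\mathrm e^{\mathrm i\varphi})\sin k\varphi\,d\varphi\right|\le2 .$$

Consequently, on the interval $I=[-1/(2\kappa),1/(2\kappa)]$, the function $Q$ differs from a polynomial of degree at most $k$ in $\tau_i$ by at most $2\sum_{j>k}\pi^{-j}\le3^{-k}$. All points of $I^n$ give permitted inputs.

Bernstein [3] proved that, for an absolute constant $c_0>0$ and all $k\ge1$, the uniform distance on $[-1,1]$ from $|x|$ to the polynomials of degree at most $k$ is at least $c_0/k$. By the Hahn–Banach and Riesz theorems, there are probability measures $\mu_+,\mu_-$ on $I$ that have equal moments through degree $k$ and satisfy

$$\int|x|\,d(\mu_+-\mu_-)\ge\frac{c_0}{\kappa k}.$$

Compare expectations under the product measures $\mu_+^n$ and $\mu_-^n$. Changing one factor at a time shows that the expectations of $Q$ differ by at most $2n3^{-k}$. On the other hand,

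$$\ln P=\ln\eta+\tfrac14\sum_i(\tau_i-|\tau_i|),$$

so the expectations of $\ln P$ differ by at least $nc_0/(4\kappa k)$. Therefore

$$2\sup_{I^n}|Q-\ln P|\ge n\left(\frac{c_0}{4\kappa k}-2\cdot3^{-k}\right).$$

Take the least $k\ge1$ with $3^k/k\ge16\kappa/c_0$. Then $k=O(\ln2\kappa)$ and $\sup|Q-\ln P|\ge nc_0/(16\kappa k)$, as required.

*The upper bound.* For bounded $\kappa$, the constant output $\eta$ suffices. We may therefore assume that $\kappa$ exceeds a large absolute constant.

Take finitely many masses $\mu_j>0$, real numbers $\sigma_j$, and signs $\epsilon_j=\pm1$, at least one of them positive. They will be chosen below. Consider variables $y,s_i,z_{ij},z'_{ij}$, with respective weights $\eta',\,1,\,a_i^{\kappa/2},\,\mathrm e^{\sigma_j}$, and constraints

$$z_{ij}+z'_{ij}=\mu_j,\qquad s_i+y=\sum_j\epsilon_jz_{ij}\qquad(1\le i\le n).\tag{10}$$

These have a strictly positive solution. The output is $(\eta/\eta')y$.

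A circuit with $y=0$ uses two of the variables $s_i,z_{i1},z_{i2},\dots$ for a single $i$. A circuit with $y\ne0$ uses one of them for each $i$. In both cases it also uses the corresponding slack variables, and all its nonzero entries have the same modulus. So the gain is at most $2\cdot\kappa/2=\kappa$.

Let $\Lambda(x)=1/(1+\mathrm e^{-x})$. Conditions (2) give $y=\eta'\prod_is_i$ and $s_i+y=\Psi(a_i,s_i)$, where

$$\Psi(a,s)=\sum_j\epsilon_j\mu_j\,\Lambda\big(\tfrac\kappa2\ln a-\sigma_j-\epsilon_j\ln s\big).$$

We will choose the parameters so that

$$|\Psi(a,\bar r(a))-\bar r(a)|\le\delta\quad(\tfrac12\le a\le2),\qquad\delta=O\Big(\frac1{\kappa\ln\kappa}\Big).\tag{11}$$

This suffices. Indeed, $\Psi$ is nonincreasing in $s$, so (11) gives $|s_i-\bar r(a_i)|\le\delta+y$. Since $y\le\eta'(\sum_j\mu_j)^n$, a small $\eta'$ ensures $y\le\delta$. For large $\kappa$, the logarithm of the output is then within $4n\delta$ of $\ln P$.

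To obtain (11), put

$$q=\kappa-1,\qquad\omega=\tfrac18\ln q\ge1,\qquad\psi(x)=\min\{1,\mathrm e^{x/q}\}.$$

Fix a real even Schwartz function $J$ of integral $1$ whose Fourier transform is supported in $[-1,1]$, and let $J_\omega(x)=\omega J(\omega x)$. Define $K$ by

$$\widehat K(\xi)=\widehat J(\xi/\omega)\,\frac{\sinh\pi\xi}{\pi\xi}.$$

The Fourier transform of $\Lambda'$ is $\pi\xi/\sinh\pi\xi$, so $\Lambda'*K=J_\omega$ and $\int K=1$. The function $\widehat K$ and its first three derivatives are $O(\mathrm e^{\pi\omega})$ and vanish outside $[-\omega,\omega]$. Hence

$$\int(1+|x|)|K(x)|\,dx=O(\omega\mathrm e^{\pi\omega})=O(\sqrt q).\tag{12}$$

Let $\nu=\psi'*K$, an integrable function with positive and negative parts $\nu_+$ and $\nu_-$. Since $\psi$ has Lipschitz constant $1/q$,

$$\Lambda*\nu=\psi*J_\omega=\psi+O\big(1/(q\omega)\big).\tag{13}$$

For almost all $x$ and $x'$,

$$|\psi'(x-x')-\psi'(x)|\le\frac{|x'|}{q^2}+\frac1q\mathbf 1_{\{|x'|\ge|x|\}}.$$

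Because $\psi'\ge0$, we have $\nu_-\le|\nu-\psi'|$, and (12) gives

$$\nu_-(x)=O(\sqrt q)\left(\frac1{q^2}+\frac1{q(1+|x|)}\right).\tag{14}$$

The same estimate holds for $\Lambda'*\nu_-$, since $\Lambda'$ has a finite first absolute moment and $1+|x|\le(1+|x-x'|)(1+|x'|)$.

For the moment, replace the masses of sign $\pm1$ in $\Psi$ by the densities $\nu_\pm$. Given $a$, put $\beta=-\ln\bar r(a)\in[0,1]$ and $\sigma=\frac\kappa2\ln a+\beta$. Then $\psi(\sigma)=\bar r(a)$, and $\sigma=-q\beta$ whenever $\beta>0$. We have

$$\Psi(a,\bar r(a))=(\Lambda*\nu)(\sigma)+\int_{\sigma-2\beta}^{\sigma}(\Lambda'*\nu_-)(x)\,dx .$$

By (13), the first term is $\bar r(a)+O(1/(q\omega))$. In the integral $|x|\ge q\beta$, so by (14) the second term is $O(q^{-3/2})$.

Finally, approximate $\nu_\pm$ by finitely supported measures. Since $\Lambda$ is bounded and Lipschitz, this changes $\Psi$ by a uniformly small amount. This proves (11), which also forces at least one sign to be positive. ■

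COROLLARY 9. *For the family above with $\eta=1/(8n)$, the following hold as $n\to\infty$.*

(i) *Every nonnegative simulation of gain at most $1$ errs in $x_{n,0}$ by a factor $\mathrm e^{\Omega(n)}$ on some input in $[\frac12,2]^n$. This includes similarity and equivalence scaling problems of any size in which each input multiplies one weight and the output is a nonnegative combination of entries.*

(ii) *The gain that a nonnegative simulation needs in order to approximate $x_{n,0}$ within a factor $2$ is $\Theta(n/\ln n)$.*

*Proof.* Apply Theorem 8 with $2n\eta=\frac14<\ln2$, and use Section 2.3. ■

The upper bound in Theorem 8 concerns this family only. We do not claim it for all truncated scaling problems of order $n+1$.

## 6. RELATION TO EARLIER WORK

Schneider [17, 18] developed the existence and duality theory of truncated scaling. Fercoq [7] gave an exact coordinate descent method for it, and Idel [11] surveys its place among scaling problems. With prescribed row and column sums and upper bounds, it appears as capacity-constrained entropic transport [2]. Malavolta, Nieuwboer, Ramachandran, and Walter [13] recently showed that upper bounds restore a robustness property that ordinary scaling lacks. That result compares two particular problems on the same matrix. We know of no earlier lower bound that applies to untruncated problems of unrestricted size.

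The construction in Theorem 7(i) is the classical slack-variable device [8], with an entropy term on each slack as in the double regularization method [19]. Our contribution there is the widening of the bounds by the golden ratio, and the proof that no lift of gain $1$ has smaller worst-case backward error.

Several of the tools have precedents. Conforming circuits are standard in real sensitivity analysis [6, 10]; Lemma 2 applies them to imaginary parts. Proving nonsingularity from the real part of an energy comes from electrical network theory; see [5]. For the single constraint $\sum_jz_j=1$, the strip in Theorem 3 is the familiar zero-free strip of a positive exponential sum; see, for example, [15]. The use of moment-matching product measures against a sum of absolute values is taken from statistical lower bounds of Lepski, Nemirovski, and Spokoiny [12] and of Cai and Low [4].
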